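# Strip packing with bounded migration: a lower bound of √3

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider strip packing when rectangles are inserted and deleted and the height must stay within an absolute factor ρ of the current optimum. Repacking is measured by the amortized migration factor, the total area moved divided by the total area inserted and deleted. Offline, Harren, Jansen, Prädel and van Stee achieve ratio 5/3 + ε. We show that this ratio cannot be maintained. For every ρ < √3 ≈ 1.732 the migration factor is unbounded, even if at most six rectangles are present at a time and all updates are known in advance.

The bound is within 0.049 of the truth. For every fixed ρ > (3 + √17)/4 ≈ 1.781 we give a polynomial-time algorithm with migration factor n + O(1), where n is the largest number of rectangles present at a time. Linear migration is necessary for online algorithms with ρ < 2, and constant migration suffices for every fixed ρ > 2.

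**Keywords:** strip packing, lower bound, migration factor, absolute competitive ratio

## 1 Introduction

In the strip packing problem, a set I of rectangles has to be placed in a strip of width 1, axis-parallel and without rotation or overlap. The goal is to minimize the height, and we write OPT(I) for the minimum. A rectangle may stand for a job that needs adjacent processors or a block of memory for a certain time. In such applications jobs are added and cancelled after a plan has been made, and a small change of the input should not force a large change of the plan.

We study this requirement in the migration model of Sanders, Sivadasan and Skutella [11], in the amortized form used for strip packing in [3, 9]. An *update* inserts or deletes one rectangle, and after each update the algorithm presents a packing of the current set. The algorithm has *ratio* ρ if each of these packings has height at most ρ times the optimum of the current set, with no additive term. It has *migration factor* μ if, at all times, the total area moved so far is at most μ times the total area inserted and deleted so far. A rectangle is charged whenever its position changes. Throughout, n is the largest number of rectangles present at the same time.

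**Results.** For the offline problem, a ratio below 3/2 in polynomial time would imply P = NP. Schiermeyer [12] and Steinberg [13] reached ratio 2, and Harren and van Stee [8] reached 1.9396. The best published ratio that we know of is the 5/3 + ε of Harren, Jansen, Prädel and van Stee [7]. In its main case, their algorithm packs all but a tiny area and then opens a hole for what is left. Such a hole can also take rectangles that arrive later. It is therefore natural to ask whether their guarantee can be made to survive small changes of the input.

Earlier work on strip packing with migration concerns the asymptotic ratio. Jansen, Klein, Kosche and Ladewig [9] obtained asymptotic ratio 1 + ε for insertions, with amortized migration polynomial in 1/ε. They also proved a lower bound of 4/3 for non-amortized migration. Berndt, Dreismann, Grage, Jansen and Knof [3] allowed deletions and reduced the amortized migration to O(1/ε). We are not aware of earlier lower bounds above 3/2 for the absolute ratio with amortized migration. Our main result answers the question above in the negative.

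**Theorem 1.** *For every ρ < √3 and every μ there is a sequence of insertions and deletions with n = 6 on which every sequence of packings of ratio ρ has migration factor greater than μ.*

The theorem needs no complexity assumption, and it applies to algorithms that know the future. For online algorithms, a weaker bound persists up to ratio 2.

**Theorem 2.** *Let ρ < 2 and n ≥ 3. Every online algorithm of ratio ρ for insertions and deletions has migration factor at least (n − 2)/36. The same holds for the expected migration of a randomized algorithm that always keeps ratio ρ.*

Theorem 2 is essentially one-dimensional. Its proof is a version of Jin's lower bound for reallocation in a full memory [10, Section 5.2]; see also [5]. We include it because it matches the following upper bound. Let

ρ₀ = (3 + √17)/4 < 1.781.

**Theorem 3.** *For every fixed ε > 0 there are deterministic polynomial-time online algorithms for insertions and deletions with*

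*(a) ratio ρ₀ + ε and migration factor n + c(ε), where c(ε) depends only on ε, and*

*(b) ratio 2 + ε and migration factor O(1/ε).*

So the best migration factor is unbounded for ρ < √3, is Θ(n) for ρ₀ < ρ < 2, and is constant for ρ > 2. The same proofs cover the setting closest to [7], in which a packing is prepared once and only a small area is added to it.

**Corollary 1.** *Consider deterministic algorithms that pack a set I and then place further rectangles one at a time, without moving anything. No ratio ρ < √3 can be guaranteed, however small the further area is compared with the area of I. Every ratio ρ > ρ₀ can be guaranteed in polynomial time, provided the further area is at most a certain positive fraction γ(ρ) of the area of I.*

**Techniques.** Our lower bound combines wide and thin rectangles, as the classical bounds for online packing without migration do [4]. Here their areas lie on three widely separated scales, so updates on one scale cannot pay for moves on a larger one. Two thin rectangles force the algorithm to close a horizontal line completely. A third, much thinner one must then go above this line, whereas an optimal packing switches to a pinwheel and lets it pass.

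The upper bound takes three ideas from [7]: starting with area maximization, cutting a hole next to a high rectangle, and placing high rectangles against a sorted stack of wide ones. The holes in [7] may be closed at the top. This suffices there because the optimum has been guessed beforehand. Our holes must be open at the top, since a later rectangle can be higher than the whole packing. We show that a deep open hole can be made unless the instance has one of two simple forms. The constant ρ₀ comes from one of these forms.

## 2 Overview of the constructions

We write (w, h) for a rectangle of width w and height h. For a set S, let A(S), w(S) and h(S) be its total area, width and height. A line *crosses* a rectangle if it meets its interior. We use two published results.

**Theorem 4** (Steinberg [13], special case). *If all rectangles of S have width at most u and height at most v/2, and 2A(S) ≤ uv, then S can be packed into a box (u, v) in polynomial time.*

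**Theorem 5** (Bansal, Caprara, Jansen, Prädel and Sviridenko [2]). *For fixed γ > 0, given a set of rectangles and a box, one can pack in polynomial time a subset whose area is at least 1 − γ times the largest area that can be packed into the box.*

**Phases.** Fix η ≤ 1/100 with 1/η an integer, and a constant 0 < γ ≤ η. As in [3, 6], our algorithms work in phases. A phase that starts with the set I lasts while the area updated since its start is at most γA(I). The update that exceeds this bound starts the next phase, and everything is repacked. These repackings contribute at most 1 + 1/γ to the migration factor.

**Lemma 1.** *At the start of a phase with I ≠ ∅, we can scale the heights and find, in polynomial time, a packing P of a subset of I into the unit square such that the following holds throughout the phase. We call this subset the core.*

*2.1. The current optimum is greater than 1/(1 + η).*

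*2.2. The rectangles outside the core, including all inserted ones, have total area at most 6γ. The deleted rectangles have total area at most 2γ.*

*Proof.* Apply Theorem 5 to the boxes (1, H) with H = (1 + η)^j A(I)/2 for j = 0, 1, …, until it packs area at least (1 − 2γ)A(I). This fails for j = 0 and succeeds at the latest when H ≥ h(I).

At any time in the phase, a subset of I of area at least (1 − γ)A(I) is present. If it fitted into height H/(1 + η), the previous attempt would have succeeded. Scaling H to 1 therefore gives 2.1. After scaling we have A(I) ≤ 2, which gives 2.2. ∎

**Flat rectangles.** Call a rectangle *flat* if its height is at most η. Flat rectangles of total area at most 3η can be packed online into height 14η by the shelf method of Baker and Schwarz [1]. Round each height up to the form η2^(−i), and use Next Fit on separate shelves for each rounded height. Two consecutive shelves of one height are together more than a quarter full. Hence all shelves need height at most 4 · 3η + 2η. We reserve a band of this height at the bottom of the strip and measure all other heights from its top.

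*Proof of Theorem 3(b).* Take γ = η/6 and keep P fixed during the phase. Put the flat rectangles outside the core into the band. The others have total width at most 6γ/η = 1, so we place them side by side on top of P as they arrive. Nothing moves within a phase. The height is at most 14η + 1 + OPT, which is (2 + O(η))OPT by 2.1. ∎

**Frames.** For Theorem 3(a) we set

K = 16000/η², γ = ηK^(−5/η).

A *scale* is a number d ∈ [γ, η/K]. Given d, we write

D = Kd, ν = 10d/η = ηD/1600.

We allow ourselves to *discard* from the core a set of flat rectangles of area at most 2η and a further set of area at most 4d. A *frame* is a packing of the rest of the core, of height at most 16/9, that has one of the following forms.

- *Open frame.* Some region [x, x + ν] × [7/9, ∞) of the strip is empty.
- *Wide frame.* A set V of rectangles wider than 1/2 forms a right-aligned stack of height a ≤ 1 on the floor, sorted with the widest at the bottom. All other rectangles lie in [D/2, 1] × [a, 16/9].
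- *High frame.* For some a < 2/9, a set Q of rectangles with heights in (2/3, 1 − a] stands side by side at height a. All other rectangles lie below height a or in [D/2, 1 − D/2] × [1, 16/9].

Discarded rectangles and rectangles outside the core are called *late*. The late rectangles and the members of Q are called *mobile*.

> **Algorithm 1** One phase
>
> 1. Compute P by Lemma 1 and turn it into a frame (Lemmas 4–6).
> 2. Keep the non-mobile rectangles fixed. If one is deleted, leave its space unused.
> 3. At the start and after each update, place the present mobile rectangles afresh, in order of non-increasing area, by the rule of Lemma 7. Break ties by a fixed order.

Sections 3 and 4 prove the lower bounds and do not depend on the rest. Sections 5–7 construct a frame. Section 8 gives the placement rule and completes the proof of Theorem 3.

## 3 Three wide and three thin rectangles

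Fix 1 ≤ ρ < √3. For b = √3 − 1, both 1 + b and 1 + 1/(1 + b/2) equal √3. We can therefore choose a rational b ∈ (1/2, 3/4) and ζ = 1/k, with k a positive integer, such that

ρ + ζ < 1 + b and ρ < 1 + 1/(1 + ζ + b/2). (1)

Let N ≥ 5 be an integer and w = 1/N. The wide rectangles are

A₁ = A₂ = (1 − 2w, b/2), B = (1 − w², 1 − b).

Their optimal height is 1. For each g in Γ = {1 + ζ, 1 + 2ζ, …, 2}, the thin rectangles are

T₁ = T₂ = (w, g − 1 + b), R = (w², g + b/2).

**Lemma 2.** *Suppose that a packing of A₁, A₂, B, T₁, T₂ satisfies the following conditions.*

*3.1. Its height is at most ρ times the optimum of these five rectangles.*

*3.2. The highest top edge of A₁, A₂, B is at a height H with H < g ≤ H + ζ.*

*Then adding R without moving another rectangle gives a ratio greater than ρ.*

*Proof.* The five rectangles fit into height g: put B on the floor, and above it put T₁, T₂ and the stack of A₁, A₂ side by side. So the given packing has height at most ρg. Note also that H ≥ 1.

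No horizontal line crosses both B and Tᵢ, since their widths add up to more than 1. The room below B has height at most H − (1 − b), which is less than the height of Tᵢ. Thus Tᵢ lies above B, and its top edge is at height at least g > H. Its bottom edge is at height at most

ρg − (g − 1 + b) ≤ H + (ρ − 2)H + ζ + 1 − b ≤ H + (ρ + ζ − 1 − b) < H.

Hence every horizontal line slightly below H crosses both T₁ and T₂. It also crosses the wide rectangle that ends at H. This rectangle cannot be B, so it is A₁ or A₂, and the three widths add up to exactly 1.

The rectangle R cannot cross these lines, and it is too high to lie below them. So its top edge is at height at least H + g + b/2. However, all six rectangles fit into height g + b/2, as follows.

| Rectangle | horizontal range | vertical range |
|---|---|---|
| R | [0, w²] | [0, g + b/2] |
| B | [w², 1] | [0, 1 − b] |
| T₁ | [w, 2w] | [1 − b, g] |
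| A₁ | [2w, 1] | [1 − b, 1 − b/2] |
| T₂ | [1 − w, 1] | [1 − b/2, g + b/2] |
| A₂ | [w, 1 − w] | [g, g + b/2] |

By (1), the ratio is at least

1 + H/(H + ζ + b/2) ≥ 1 + 1/(1 + ζ + b/2) > ρ. ∎

*Proof of Theorem 1.* Insert A₁, A₂ and B, and then perform N identical rounds. A round does the following for each g ∈ Γ in turn:

1. Insert T₁ and T₂.
2. Insert and delete R, N times.
3. Delete T₁ and T₂.

At most six rectangles are ever present. Each Tᵢ has area at most 2w, and R has area at most 3w². So a round updates area at most k(8w + 6Nw²) = 14k/N, and the whole sequence updates area at most 1 + 14k.

We claim that every round moves area at least 1/8. This is clear if a wide rectangle moves during the round. Otherwise the wide rectangles keep their highest top edge at one height H throughout the round. We have 1 ≤ H ≤ ρ, since they are alone at its start. So some g ∈ Γ satisfies 3.2. For this g, Lemma 2 shows that each of the N insertions of R moves T₁ or T₂. Each such move costs at least wb > w/2, and the claim follows.

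The migration factor is therefore at least N/(8(1 + 14k)). Since k depends only on ρ, this exceeds μ for large N. ∎

The first half of Corollary 1 follows as well. Let I = {A₁, A₂, B}, choose g according to the algorithm's packing of I, and present T₁, T₂ and R. Their total area is O(1/N).

## 4 One completely filled row

*Proof of Theorem 2.* Let sᵢ = 2ⁿ + 2^(i−1) for i = 1, …, n. Distinct subsets of these numbers have distinct sums. Scale the strip to width s₁ + … + sₙ and insert the rectangles (sᵢ, 1).

In each round, choose a pair i < j uniformly at random. Delete these two rectangles and insert (sᵢ + 1/2, 1) and (sⱼ − 1/2, 1). Then undo the change. The optimum is always 1. In a packing of height less than 2 no rectangle lies above another. So at the start and in the middle of a round, the horizontal ranges partition the width of the strip.

Consider a rectangle r that lies between i and j at the start of a round, and suppose that it has the same position in the middle of the round. Its left coordinate is an integer, so either both new rectangles are to its left or neither is. This coordinate is therefore a subset sum that uses both or neither of sᵢ and sⱼ. At the start it was a subset sum that used exactly one of them, a contradiction.

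So all rectangles between i and j move. Their expected number is (n − 2)/3, and each has area at least 2ⁿ. A round updates area 4(sᵢ + sⱼ) ≤ 12 · 2ⁿ. Over many rounds the initial insertions become negligible, and the bound follows. ∎

## 5 Very wide rectangles of large total height

We now construct a frame from P. The first step separates the very wide rectangles from the others.

For j = 0, …, 1/η − 1, consider D₀ = ηK^(−5j) and d₀ = D₀K^(−5). The rectangles wider than 1/2 have total height at most 1. So for some j, those with width in (1 − D₀, 1 − d₀] have total height at most η. Fix this j and discard them. Also discard all rectangles that lie within one of the margins [0, d₀] × [0, 1] and [1 − d₀, 1] × [0, 1]. These have area at most 2d₀.

Let V be the set of rectangles wider than 1 − d₀, and let a = h(V). A horizontal line that crosses a member of V now crosses no other rectangle. Cutting out the horizontal slabs occupied by V leaves a packing P′ in [0, 1] × [0, L], where L = 1 − a.

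Every scale used below satisfies d₀ ≤ d and D ≤ D₀. Thus all rectangles of P′ have width at most 1 − D. We may still discard flat rectangles of area η and other rectangles of area 2d. In every frame, V will form a sorted, right-aligned stack on the floor.

**Lemma 3.** *Rectangles of width at most 1 − D that are packed in a box (1, v) can be repacked into a box (1 − D/2, 2v).*

*Proof.* Leave the rectangles to the right of the line x = D/2 in place. Those to its left fit into a box (D/2, v), and those crossed by it fit into a box (1 − D, v). Put these two boxes side by side on top. ∎

We call this operation *narrowing*. Narrowed boxes are always aligned with the right side of the strip.

**Lemma 4.** *If a ≥ 2/9, we can construct a wide frame.*

*Proof.* Take D = D₀, narrow P′ and put it on top of V. The height is a + 2(1 − a) ≤ 16/9. ∎

## 6 Room between the pillars

In this section and the next we assume a < 2/9. Coordinates refer to P′. Let ℓ = L − 7/9 = 2/9 − a. The *middle zone* is the region ℓ < y < 7/9, which is symmetric about y = L/2.

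A *pillar* is a rectangle whose bottom edge is below ℓ and whose top edge is above 7/9. If a rectangle meets the middle zone, then no vertical line crosses both it and a different rectangle that is a pillar.

Let Π be the set of pillars. Let Π₁ contain the pillars of height at most 2/3, and Π₂ those of height greater than 8/9. The five choices D = D₀K^(−i), for i = 0, …, 4, give disjoint intervals (d, D]. Fix a choice such that

none of w(Π), 1 − w(Π), w(Π₁), w(Π₂) lies in (d, D]. (2)

**Lemma 5.** *If 1 − w(Π) > D, we can construct an open frame.*

*Proof.* We choose a window next to a pillar or the side of the strip, shrink it, and then clear its upper half.

*Choosing the window.* Call a coordinate x *free* if the vertical line at x crosses no pillar. We find a number ω and an interval [α, β] ⊆ [0, 1/2] of length at most ω such that

- α is 0 or the right edge of a pillar, and
- the free points of [α, β] have measure at least D/400.

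If w(Π) ≤ d, discard all pillars and take ω = D/100 and [α, β] = [0, ω].

Otherwise w(Π) > D by (2), and we take ω = w(Π)/100. After reflecting P′ if necessary, pillars cover a measure of at least w(Π)/2 in [1/2, 1]. The free points in [0, 1/2] then have measure at least (1 − w(Π))/2. Split [0, 1/2] into at most 1/ω intervals of length at most ω. One of them has free measure at least

w(Π)(1 − w(Π))/200 ≥ D/400.

If its left end is inside a pillar, cut off the part covered by that pillar. Otherwise slide the interval to the left until its left end reaches a pillar or 0. Neither operation reduces the free measure.

*Shrinking the window.* Call a rectangle an *obstacle* if its bottom edge is below ℓ and its top edge is above L/2. Suppose a vertical line crosses an obstacle and also a rectangle that would be an obstacle after reflection in y = L/2. Both contain the point of the line at height L/2 in their interiors. So they are the same rectangle, and it is a pillar.

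Every free point thus avoids the obstacles in at least one of the two orientations. After reflecting if necessary, the closed set

G = {x ∈ [α, β] : the vertical line at x crosses no obstacle}

has measure at least D/800. Choose 2/η disjoint open intervals with endpoints in G, each containing a measure of at least ηD/1600 = ν of G.

Call a rectangle *outer* if it is crossed by x = α or x = β. The outer rectangles have total height at most 2, and each has at most one vertical edge in (α, β). So for one of our intervals (α′, β′), the outer rectangles with a vertical edge in it have total height at most η. Discard them. Now every outer rectangle whose horizontal range meets (α′, β′) spans this whole interval.

*Clearing the window.* Among these spanning rectangles, consider those whose bottom edge is at height at least 7/9. Let z be the height of the lowest such edge, or z = L if there is none. Remove the set T of all rectangles of P′ whose bottom edge is at height at least z. This set fits into a box (1, L − z).

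Let Z be the set of remaining rectangles that meet (α′, β′) × (L/2, L). All of them lie below height z. We claim that every r ∈ Z that is not an obstacle lies in

[α, 1 − ω] × [ℓ, z].

Its top edge is above L/2, so its bottom edge is at height at least ℓ. If r is not outer, its horizontal range is within [α, β], and we are done. If r is outer, the choice of z puts its bottom edge below 7/9. Then r meets the middle zone and avoids the horizontal ranges of all pillars. Hence its left edge is at least α. Its right edge is at most 1 − w(Π)/2 if there are pillars, and at most ω + 1 − D if there are none. Both bounds are at most 1 − ω, which proves the claim.

Translate all these rectangles by (ω, 7/9). They land inside the strip, to the right of β and between the heights L and z + 7/9.

The obstacles in Z lie between α′ and β′, because both endpoints belong to G. Their total width is at most β′ − α′ − ν. Place them side by side at height L/2, starting at α′. This leaves [β′ − ν, β′] × [L/2, ∞) empty.

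Finally, raise the whole arrangement by a + L − z = 1 − z, and put V and T underneath. The empty region now begins at height

1 − z + L/2 ≤ 2/9 + 1/2 < 7/9.

The obstacles beside it therefore end below 16/9. All other rectangles end at height at most (1 − z) + (z + 7/9) = 16/9. ∎

## 7 Pillars across almost the whole strip

**Lemma 6.** *If 1 − w(Π) ≤ d, we can construct an open frame or a high frame.*

*Proof.* The rectangles that meet the middle zone and are not pillars avoid the horizontal ranges of all pillars. So they have area at most d, and we discard them. The remaining non-pillars lie in an upper slab, above height 7/9, and in a lower slab, below height ℓ. Both slabs have height ℓ. By (2), one of the following cases applies.

**Case 1.** w(Π₁) ≤ d.

Discard Π₁, and place Q = Π \ Π₁ side by side on top of V. Since w(Q) ≥ 1 − 2d, the rectangles in the two slabs have area at most 1/3 + 4d/3. Their heights are at most 2/9 and their widths are at most 1 − D. As d ≤ D ≤ 1/100, Theorem 4 packs them into a box (1 − D, 7/9). Centering this box at height 1 gives a high frame.

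In the other two cases Π₁ is nonempty. Every pillar is higher than 7/9 − ℓ = 5/9 + a, so a < 1/9. We will place the pillars in a *row*, bottom-aligned and sorted by non-decreasing height from the left side of the strip. Over [0, D], this row has height at most 2/3.

**Case 2.** w(Π₁) > D and w(Π₂) ≤ d.

Discard Π₂. From bottom to top, place V, the row, and the two narrowed slabs. The height is at most a + 8/9 + 4ℓ ≤ 16/9. The region [0, D/2] × [a + 2/3, ∞) is empty, so this is an open frame.

**Case 3.** w(Π₁) > D and w(Π₂) > D.

Take out of the slabs the set S₁ of rectangles entirely above height 8/9 and the set S₂ of rectangles entirely below height L − 8/9. Each of these sets fits into a box (1, 1/9 − a).

Every member of Π₂ reaches from below L − 8/9 to above 8/9. So the rectangles left in the slabs avoid the horizontal ranges of Π₂. Closing these gaps puts each slab into a box (1 − D, ℓ).

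From bottom to top, place V, then S₁, the row, these two boxes aligned to the right, and the narrowed S₂. The row starts at height 1/9, so the total height is at most

1/9 + 1 + 4/9 + 2/9 = 16/9.

The region [0, D/2] × [7/9, ∞) is empty, so this is again an open frame. ∎

## 8 Every frame absorbs the updates

By (2), Lemmas 4–6 cover all packings P. Their constructions take polynomial time and stay within the allowance for discarding. It remains to place the mobile rectangles.

By 2.2, the late rectangles that are not flat have total area at most 4d + 6γ ≤ 10d. Their total width is therefore at most ν. The flat late rectangles have total area at most 2η + 10d ≤ 3η, and they go into the band of Section 2.

Let p = ρ₀ − 1. Then

p(p + 1/2) = 1 and p > 7/9. (3)

We write OPT for the current optimum and M = max(1, OPT).

**Lemma 7.** *For each frame there is a rule that places the present mobile rectangles that are not flat one at a time, using only the frame, the current rectangle and those placed before. Suppose that the order is by non-increasing area, or that Q (if there is one) comes first. Then all these rectangles end at height at most ρ₀M + 4γ.*

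*Proof.* **Case 1.** The frame is open.

Place the rectangles side by side in the empty region. They end at height at most 7/9 + OPT ≤ ρ₀M.

**Case 2.** The frame is wide.

Place the rectangles of height at most p side by side at height a, within the horizontal range [ν, 2ν]. They end at height at most 1 + p.

Place the higher rectangles side by side from the left side of the strip, each as low as the stack V permits. Consider one of them, and let u ≤ ν be the coordinate of its right edge. It starts at the height λ ≤ 1 that equals the total height of the members of V wider than 1 − u. Deleted members contribute at most 4γ to λ, by 2.2.

We claim that the present members contribute at most 2(OPT − p). They lie above one another in every packing, so this is clear if OPT ≥ 2p. Otherwise, consider an optimal packing. Every horizontal line between the heights OPT − p and p crosses all rectangles higher than p. In particular it crosses late rectangles of total width at least u, and so it crosses no member of V wider than 1 − u. This leaves height 2(OPT − p) for these members, as claimed.

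We obtain

λ ≤ min(1, 2(OPT − p)) + 4γ ≤ p · OPT + 4γ.

To see the last inequality, use (3). If OPT ≥ p + 1/2, then p · OPT ≥ 1. Otherwise (2 − p)OPT ≤ (2 − p)(p + 1/2) = 2p. Since the rectangle has height at most OPT, it ends at height at most ρ₀OPT + 4γ.

**Case 3.** The frame is high.

A rectangle higher than 2/3 goes into the row at height a if enough width is left. Members of Q fill the row from the left, and late rectangles fill it from the right. The former stay below height 1. The latter stay within the horizontal range [1 − ν, 1], where nothing is above them, and end at height at most 2/9 + OPT.

The rectangles that do not fit into the row, and those of height at most 2/3, go side by side at height 1 from the left side of the strip. We check that they need width at most D/2.

A member of Q can fail to fit only if a late rectangle higher than 2/3 precedes it. The order is then by area, so this member has area at most 10d and width at most 15d ≤ ν. At the last such failure, more than 1 − ν of the row is filled, and more than 1 − 2ν of it by Q. So the members of Q that fail have total width at most 2ν. Together with the late rectangles, we need width at most 3ν ≤ D/2.

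A rectangle of height at most 2/3 ends at height at most 5/3. If a higher one fails to fit, the present rectangles higher than 2/3 have total width greater than 1. Two of them then lie above one another in every packing, so OPT > 4/3. The rectangle therefore ends at height at most 1 + OPT ≤ (7/4)OPT. ∎

*Proof of Theorem 3(a).* The frame has height at most 16/9 < ρ₀, and M ≤ (1 + η)OPT by 2.1. Including the band for flat rectangles, Algorithm 1 has height at most

ρ₀M + 4γ + 14η ≤ (ρ₀ + 18η)(1 + η)OPT.

This is at most (ρ₀ + ε)OPT for a suitable η = Θ(ε).

Within a phase, deleting a fixed rectangle moves nothing. Inserting or deleting a mobile rectangle r moves only rectangles that follow r in the order. There are at most n of them, and none has larger area than r. Adding the cost of the phase changes, the migration factor is at most n + 1 + 1/γ. ∎

For the second half of Corollary 1, use a single phase. Place Q first, then the other mobile rectangles of I, and then the further rectangles as they arrive. Lemma 7 applies to this order, and nothing is ever moved.

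## 9 Conclusion

The ratio 5/3 + ε of [7] cannot be maintained under insertions and deletions with a migration factor bounded by any function of n. The infimum of the ratios for which such a bound is possible lies between √3 and (3 + √17)/4. We have not determined it exactly. For online algorithms with constant migration the infimum is exactly 2, and we do not know whether it is attained.

Theorem 1 uses updates that change the optimum, so it has no bearing on the offline gap between 3/2 and 5/3. It also needs deletions to use up the credit that amortization gives to the wide rectangles. The best absolute ratio for insertions alone, with constant amortized migration, remains open.
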